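# ON THE SIZE OF THE MULTIPLIERS UNDER A METRIC CONDITION ON SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that a new constraint is linked to an old one by a one-sided metric inequality with constant $\mu\ge 1$, and that the objective function is $\ell$-Lipschitz. Exact penalization bounds the multiplier of the old constraint by $\ell(1+\mu)$. We show that this penalty coefficient cannot be lowered, even in the Euclidean plane, and that nevertheless, for arbitrary closed sets in a Hilbert space, both multipliers can be chosen of norm at most $\ell\mu$. We find the best bounds in every Asplund space of dimension at least two. Both equal $\ell\mu$ for all $\mu$ exactly in Hilbert spaces and Radon planes. When the new constraint is convex, the improved bounds are also exact penalty coefficients.

**Keywords:** metric conditions · subtransversality · intersection rules · Lagrange multipliers · penalization

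**Mathematics Subject Classification (2010):** 49J52 · 90C46 · 46B20

## 1 Introduction and preliminaries

This work originates in a question about the constants in a paper of Durea, Maxim and Strugariu [2]. These authors add a new constraint $M_2$ to an old constraint $M_1$, both closed sets. They require, at $\bar x\in M_1\cap M_2$, that for some $s>0$,

$$d(x,M_1\cap M_2)\le\mu\, d(x,M_2),\qquad\forall x\in B(\bar x,s)\cap M_1.\tag{1.1}$$

We then say that the ordered pair $(M_1,M_2)$ satisfies the *metric condition at $\bar x$ with constant $\mu$*. For $\mu<1$ this only means that $M_1\subset M_2$ near $\bar x$, so we always take $\mu\ge1$.

Let $\bar x$ be a local minimum point on $M_1\cap M_2$ of an $\ell$-Lipschitz function $f$. By [2, Theorem 4.4], it is an unconstrained local minimum point of

$$f+\ell(1+\mu)\,d(\cdot,M_1)+\ell\mu\, d(\cdot,M_2).\tag{1.2}$$

In an Asplund space one deduces, as in [2, Theorem 4.6], that there are multipliers $u^*\in N(M_1,\bar x)$ and $v^*\in N(M_2,\bar x)$ with

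$$-u^*-v^*\in\partial f(\bar x),\qquad\|u^*\|\le\ell(1+\mu),\qquad\|v^*\|\le\ell\mu.$$

These estimates are the reason given in [2, Remark 4.7] for seeking small penalty coefficients. We ask whether the two matters are really tied to each other. *How much can the addition of a constraint increase the multiplier of the old one, and does penalization give the right answer?*

It turns out that penalization does not. The coefficient $\ell(1+\mu)$ in (1.2) is optimal, but in a Hilbert space one can always have $\|u^*\|\le\ell\mu$ together with $\|v^*\|\le\ell\mu$. No convexity or regularity of the sets is needed. The gap grows exponentially with the number of constraints. If $m$ constraints are imposed successively in a Hilbert space, each addition having constant $1$, the multipliers can be chosen with $\sum_k\|u_k^*\|^2\le\ell^2$, while a penalty coefficient arbitrarily close to $2^{m-1}\ell$ may be necessary.

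In a general Asplund space $X$ of dimension at least two, the best bound for $\|u^*\|$ is $\ell\,\omega_X(\mu)$. Here $\omega_X(\mu)$ is the supremum of $\|I-P\|$ over the rank one projections $P$ of norm at most $\mu$ acting on two-dimensional subspaces of $X$.

Let us place this among earlier results. Condition (1.1) is equivalent, with a change of constants, to the metric inequality, or subtransversality; see [2, Proposition 3.3] and [6, Proposition 1]. Intersection rules for normal cones under this property are well known [4, 9], and Wei, Théra and Yao [13] study such rules in Asplund spaces together with bounds on the normals. As far as we know, the available bounds for arbitrary closed sets are the coefficients of an inequality $d_{M_1\cap M_2}\le c_1d_{M_1}+c_2d_{M_2}$. Such an inequality yields an exact penalization, so Example 2.1 shows that this route cannot improve on $1+\mu$.

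The result has a linear ancestor, the identity $\|I-P\|=\|P\|$ for nontrivial projections in Hilbert spaces (see [11]). Xu and Zikatanov [14] used it to remove an additive $1$ from Babuška's estimate, and Stern [10] gave a Banach space version involving Banach–Mazur distances. Obtaining multipliers as subgradients of a value function is also classical (see [1, Chapter 6]). Our main new step is the way in which the subgradient is selected.

The paper is organized as follows. In the second section we show that (1.2) is optimal, and we study the constant $\omega_X$, which comes from the case of two half-spaces. The third section contains the main result, an intersection rule for arbitrary closed sets. In the fourth section we derive the optimality conditions, discuss their sharpness, and improve the penalization when the new constraint is convex. We close with two questions.

All spaces are real and of dimension at least two. The open and closed balls are $B(x,r)$ and $D(x,r)$, the sphere is $S(x,r)$, and $[x,y]$ is the segment joining $x$ and $y$. We write $d_M(x)=d(x,M)$. For a closed subset $M$ of an Asplund space $X$ and $x\in M$, the Fréchet normal cone is

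$$\widehat N(M,x):=\Big\{x^*\in X^*\ \Big|\ \limsup_{u\to x,\ u\in M}\frac{x^*(u-x)}{\|u-x\|}\le0\Big\}.$$

The limiting normal cone $N(M,\bar x)$ consists of the $w^*$-limits of sequences $x_n^*\in\widehat N(M,x_n)$ with $x_n\in M$ and $x_n\to\bar x$. For $\ell\ge0$, we denote by $N_\ell(M,\bar x)$ the set of the limits of those sequences which also satisfy $\limsup\|x_n^*\|\le\ell$. Thus

$$N_\ell(M,\bar x)\subset N(M,\bar x)\cap D(0,\ell),$$

with equality in finite dimensions.

The Fréchet and limiting subdifferentials are denoted by $\widehat\partial$ and $\partial$, as in [8]. If $f$ is $\ell$-Lipschitz around $\bar x$, its Fréchet subgradients near $\bar x$ have norm at most $\ell$, and $\partial f(\bar x)$ is the set of their sequential $w^*$-limits as the base point tends to $\bar x$.

Bounded sequences in the dual of an Asplund space $X$ have $w^*$-convergent subsequences. We use two more facts about such spaces.

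**(F1)** (Fuzzy sum rule, [8, Theorem 2.33].) Let $f$ be Lipschitz around $\bar x$, and let $\bar x$ be a local minimum point of $f$ on a closed set $M$. For every $\varepsilon>0$ there are $x\in B(\bar x,\varepsilon)$ and $y\in M\cap B(\bar x,\varepsilon)$ with $0\in\widehat\partial f(x)+\widehat N(M,y)+D(0,\varepsilon)$.

**(F2)** (Zagrodny's mean value inequality, [15], [8, Theorem 3.49].) Let $W:X\to\mathbb R$ be Lipschitz and $a\ne b$. For every $\varepsilon>0$ there are $w\in X$ with $d(w,[a,b])<\varepsilon$ and $w^*\in\widehat\partial W(w)$ such that $w^*(b-a)>W(b)-W(a)-\varepsilon$.

## 2 The cost of a new constraint

Consider closed sets $M_1,\dots,M_m$ and put $C_k:=M_1\cap\dots\cap M_k$. Suppose that each pair $(C_{k-1},M_k)$ satisfies the metric condition at $\bar x$ with constant $\mu_k$. By [2, Remark 3.4],

$$d_{C_k}\le(1+\mu_k)\,d_{C_{k-1}}+\mu_k\, d_{M_k}$$

near $\bar x$. Iterating, we get an exact penalty function in which $d_{M_1}$ has the coefficient $\ell\prod_{k=2}^m(1+\mu_k)$. We first check that this cannot be improved.

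**Example 2.1** In the Euclidean plane, let $K(\alpha,\beta)$ be the closed sector of the vectors with polar angle in $[\alpha,\beta]$. Given $\mu_2,\dots,\mu_m\ge1$, put $\phi_k:=(1+\mu_k)\phi_{k-1}$, where $\phi_1>0$ is so small that $\phi_m<\pi/2$. Let

$$M_1:=K(\phi_1,\phi_m),\qquad M_k:=K(0,0)\cup K(\phi_k,\phi_m)\quad(2\le k\le m).$$

Then $C_k=K(\phi_k,\phi_m)$. A unit vector $x\in C_{k-1}\setminus C_k$ has polar angle $t\in[\phi_{k-1},\phi_k)$, and

$$d(x,C_k)=\sin(\phi_k-t)\le\sin(\mu_k\phi_{k-1})\le\mu_k\sin t,\qquad d(x,M_k)=\min\{\sin t,\sin(\phi_k-t)\}.$$

Hence $(C_{k-1},M_k)$ satisfies the metric condition at $0$ with constant $\mu_k$.

The function $f(x,y):=y\cos\phi_m-x\sin\phi_m$ is $1$-Lipschitz and vanishes on $C_m$. Suppose that $0$ is a local minimum point of $f+\sum_kc_kd_{M_k}$. Evaluation at $(\tau,0)$, for small $\tau>0$, gives

$$c_1\ge\frac{\sin\phi_m}{\sin\phi_1},$$

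whatever $c_2,\dots,c_m$ are. The right-hand side tends to $\prod_{k=2}^m(1+\mu_k)$ as $\phi_1\to0$. For $m=2$, this proves that $\ell(1+\mu)$ is optimal in (1.2), even if $M_1$ is convex and $M_2$ consists of two half-lines.

The multipliers in this example are not large, since $-\nabla f\in N(M_m,0)$. To see which bound one may hope for, we look at linear constraints. For linearly independent vectors $x,y$ of a normed space, put

$$\sigma(x,y):=\frac{\|x\|}{d(x,\mathbb Ry)}.$$

This is the norm of the projection of $\operatorname{span}\{x,y\}$ onto $\mathbb Rx$ along $\mathbb Ry$. The complementary projection has norm $\sigma(y,x)$.

Take linearly independent $p,q\in X^*$ and

$$M_1:=\{x\mid p(x)\le0\},\qquad M_2:=\{x\mid q(x)\le0\}.\tag{2.1}$$

The restriction of $q$ to $\ker p$ has norm $d(q,\mathbb Rp)$. Moving a point $x\in M_1\setminus M_2$ within $x+\ker p$, we obtain

$$d(x,M_1\cap M_2)\le\frac{q(x)}{d(q,\mathbb Rp)}=\sigma(q,p)\,d(x,M_2).\tag{2.2}$$

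On the other hand, the component along $p$ of a normal to $M_1\cap M_2$ is governed by $\sigma(p,q)$. This suggests the following constant.

**Definition 2.2** *For a normed space $X$ and $\mu\ge1$, let*

$$\omega_X(\mu):=\sup\{\sigma(y,x)\mid x,y\in X\text{ linearly independent},\ \sigma(x,y)\le\mu\}.$$

The function $\omega_X$ is nondecreasing, and

$$\mu\le\omega_X(\mu)\le1+\mu.\tag{2.3}$$

The upper bound is $\|I-P\|\le1+\|P\|$. For the lower one, take an Auerbach basis $e_1,e_2$ of a two-dimensional subspace, so that $\sigma(e_1,e_2)=\sigma(e_2,e_1)=1$, and put $y_t:=te_1+(1-t)e_2$. The function $\max\{\sigma(e_1,y_t),\sigma(y_t,e_1)\}$ is continuous on $[0,1)$, equals $1$ at $0$ and tends to $\infty$ at $1$. It takes the value $\mu$, so there are $x,y$ with

$$\sigma(x,y)\le\mu=\sigma(y,x).\tag{2.4}$$

For nonconvex sets we will only control a segment, instead of a whole line. Call a pair $(u,v)\in X\times X$ *$\mu$-admissible* if

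$$\|u\|\le\mu\, d(0,[u,v]).$$

Such a pair obviously satisfies $\|u\|\le\mu\|v\|$.

**Lemma 2.3** *The number $\omega_X(\mu)$ is the least $\nu$ such that $\|u-v\|\le\nu\|v\|$ for all $\mu$-admissible pairs $(u,v)$.*

**Proof.** Suppose that $\nu$ has this property and $\sigma(x,y)\le\mu$. Let $v=y+\lambda x$ be a point of least norm of $y+\mathbb Rx$, and let $u:=\lambda x$. Since $[u,v]\subset u+\mathbb Ry$, the pair $(u,v)$ is $\mu$-admissible. Hence $\sigma(y,x)=\|u-v\|/\|v\|\le\nu$, and so $\omega_X(\mu)\le\nu$.

It remains to show that $\omega:=\omega_X(\mu)$ has the property. Observe that, for $y\neq0$,

$$\|u'\|\le\mu\, d(u',\mathbb Ry),\quad t\ge1\quad\Longrightarrow\quad\|y\|\le\omega\|u'+ty\|.\tag{2.5}$$

This is clear if $u'=0$. Otherwise $\sigma(u',y)\le\mu$, and $\|u'+ty\|\ge d(y,\mathbb Ru')\ge\|y\|/\omega$.

Let $(u,v)$ be $\mu$-admissible, with $y:=v-u\ne0$. Then $v\neq0$, and we may assume that $\|v\|=1$. Let $z=u+t_0y$ be a point of least norm of $u+\mathbb Ry$. If $t_0\in[0,1]$, apply (2.5) with $u'=u$ and $t=1$. If $t_0<0$, apply it with $u'=z$ and $t=1-t_0$.

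Finally, let $t_0=1+\tau$ with $\tau>0$, and put $h:=\|z\|\le1$. If $h=0$, then $\|y\|\le\|u\|\le\mu\le\omega$. If $h>0$, set

$$u':=\frac zh-y=\Big(\frac1h-\frac1{1+\tau}\Big)z+\frac u{1+\tau}.$$

From $(1+\tau)v=z+\tau u$ we get $1+\tau\le h+\tau\mu$, whence

$$\|u'\|\le1+\frac{\mu-h}{1+\tau}\le\mu.$$

Since $d(u',\mathbb Ry)=\|u'+y\|=1$, relation (2.5) gives $\|y\|\le\omega$. □

**Lemma 2.4** *The function $\omega_X$ is right continuous on $[1,\infty)$, and $\omega_{X^*}=\omega_X$.*

**Proof.** We use Lemma 2.3 throughout. Admissible pairs with $d(0,[u,v])=0$ have $u=0$ and may be disregarded.

Let $\mu'>\mu$, and let $(u,v)$ be $\mu'$-admissible with $\|v\|=1$. Put $d:=d(0,[u,v])\in(0,1]$.

Suppose first that $\mu>1$. Take $z\in[u,v]$ with $\|z\|=d$, and a functional of norm one which is at least $d$ on $[u,v]$. For $\tau:=(\mu'-\mu)/(\mu-1)$, this functional is at least $(1+\tau)d$ on $[u+\tau z,v+\tau z]$, while

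$$\|u+\tau z\|\le(\mu'+\tau)d=\mu(1+\tau)d.$$

So the translated pair is $\mu$-admissible, and $\|u-v\|\le(1+\tau)\,\omega_X(\mu)$.

Suppose now that $\mu=1$ and $\mu'=1+\delta^2$, with $\delta\in(0,1)$. Let $u'$ minimize $\|\cdot\|+\delta\|\cdot-u\|$ on $[u,v]$. Then $\delta\|u'-u\|\le\|u\|-d\le\delta^2$. The directional derivative of the norm at $u'$ in the direction $v-u'$ is at least $-\delta\|v-u'\|\ge-3\delta$. Hence there is $x^*$ of norm one with $x^*(u')=\|u'\|$ and $x^*(v-u')\ge-3\delta$. Put $v':=v+3\delta u'/\|u'\|$. Then $x^*\ge\|u'\|$ on $[u',v']$, so $(u',v')$ is $1$-admissible and

$$\|u-v\|\le(1+3\delta)\,\omega_X(1)+4\delta.$$

In both cases, right continuity follows by letting $\mu'\downarrow\mu$.

For the second assertion, let $(E,F)$ be either $(X,X^*)$ or $(X^*,X)$. Let $(u,v)$ be a $\mu$-admissible pair in $F$, with $\|v\|=1$ and $d:=d(0,[u,v])>0$. By the minimax theorem,

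$$d=\sup_{e\in E,\ \|e\|\le1}\min\{\langle u,e\rangle,\langle v,e\rangle\}.$$

Given $\mu'>\mu$, we can thus choose $e$ with $\|e\|\le1$ such that both numbers are at least $d':=\mu d/\mu'$.

Take $y\in E$ with $\|y\|\le1$, and put $\lambda:=\langle u,y\rangle$. If $\lambda\le0$, then $\langle u-v,y\rangle\le1$. If $\lambda>0$, let $x:=\lambda e/d'$. Then $\langle u,\cdot\rangle\ge\lambda$ on $[x,y]$, so

$$d(0,[x,y])\ge\frac\lambda{\|u\|}\ge\frac{\lambda}{\mu'd'}\ge\frac{\|x\|}{\mu'}.$$

Since also $\langle v,x\rangle\ge\lambda$, we get

$$\langle u-v,y\rangle\le\langle v,x-y\rangle\le\|x-y\|\le\omega_E(\mu').$$

Taking suprema gives $\omega_F(\mu)\le\omega_E(\mu')$, and we let $\mu'\downarrow\mu$. □

Next we describe the extreme cases in (2.3). The equality $\sigma(x,y)=1$ means that $x$ is Birkhoff orthogonal to $y$. A *Radon plane* is a two-dimensional normed space in which this relation is symmetric. A space is *uniformly non-square* if there is $\delta>0$ such that $\min\{\|x+y\|,\|x-y\|\}\le2-\delta$ for all $x,y\in D(0,1)$.

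**Proposition 2.5** *Let $X$ be a normed space.*

*(i) One has $\omega_X(\mu)=\mu$ for all $\mu\ge1$ if and only if $X$ is an inner product space or a Radon plane.*

*(ii) One has $\omega_X(\mu)=1+\mu$ for all $\mu\ge1$ if and only if $X$ is not uniformly non-square.*

**Proof.** (i) The equality $\omega_X(1)=1$ says that Birkhoff orthogonality is symmetric. In dimension at least three, this characterizes inner product spaces [5].

For the converse it is enough to see that $\sigma$ is symmetric. In an inner product space, $1/\sigma(x,y)$ is the sine of the angle between $x$ and $y$. In a normed plane,

$$\sigma(x,y)=\frac{\|x\|\,\|y\|_a}{|\det(x,y)|},\qquad\text{where }\|y\|_a:=\max_{\|z\|\le1}|\det(z,y)|.$$

In a Radon plane, the antinorm $\|\cdot\|_a$ is a multiple of the norm [7].

(ii) Let $X$ be uniformly non-square, and let $(u,v)$ be $1$-admissible with $\|v\|=1$. Since $\|u\|\le\min\{1,\|u+v\|/2\}$, either $\|u-v\|\le2-\delta$ or $\|u\|\le1-\delta/2$. Hence $\omega_X(1)<2$.

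If $X$ is not uniformly non-square, then for every $\delta\in(0,1)$ there are $x,y\in D(0,1)$ with $\|x\pm y\|>2-\delta$. Using functionals that norm $x\pm y$, we get $\|sx\pm ty\|\ge(1-\delta)(s+t)$ for $s,t\ge0$. The pair $(\mu x,y)$ then shows that $\omega_X(\mu/(1-\delta))\ge(1-\delta)(1+\mu)$. We conclude by right continuity. □

**Remark 2.6** The number $\omega_X(1)$ is the Lipschitz constant of the radial projection onto the unit ball. For this value of $\mu$, the self-duality and the description of the extreme cases are known; see [3, 12] and the references therein.

## 3 An intersection rule

Our aim now is to show that, as far as the norms of the multipliers are concerned, arbitrary closed sets behave no worse than half-spaces. We need a standard consequence of the Ekeland principle.

**Lemma 3.1** *Let $M$ be a closed subset of an Asplund space $X$, and let $a\in M$, $p\in X^*$ and $\gamma,\rho>0$. Suppose that $p(x-a)\le\gamma\rho$ for all $x\in M\cap D(a,\rho)$. Then $p\in\widehat N(M,y)+D(0,3\gamma)$ for some $y\in M\cap B(a,\rho)$.*

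**Proof.** The Ekeland principle gives $a'\in M\cap D(a,\rho/2)$ which minimizes $-p+2\gamma\|\cdot-a'\|$ on $M\cap D(a,\rho)$. All the Fréchet subgradients of this function lie in $-p+D(0,2\gamma)$. Apply (F1) at $a'$ with $\varepsilon=\min\{\gamma,\rho/2\}$. □

**Theorem 3.2** *Let $X$ be an Asplund space and $M_1,M_2\subset X$ be closed sets. Suppose that $(M_1,M_2)$ satisfies the metric condition at $\bar x\in M_1\cap M_2$ with constant $\mu\ge1$. Then for every $x^*\in\widehat N(M_1\cap M_2,\bar x)$ and $\varepsilon>0$ there are $x_i\in M_i\cap B(\bar x,\varepsilon)$, $i=1,2$, and*

$$u^*\in\widehat N(M_1,x_1)+D(0,\varepsilon),\qquad v^*\in\widehat N(M_2,x_2)+D(0,\varepsilon)$$

*such that $x^*=u^*+v^*$ and*

$$\|v^*\|\le(\mu+\varepsilon)\,d(0,[v^*,x^*]).\tag{3.1}$$

*In particular, $\|u^*\|\le\omega_X(\mu+\varepsilon)\|x^*\|$ and $\|v^*\|\le(\mu+\varepsilon)\|x^*\|$.*

**Proof.** The last assertion follows from (3.1) and Lemmas 2.3 and 2.4. Assume that $\bar x=0$, and put

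$$M:=M_1\cap M_2,\qquad\eta:=\varepsilon/15,\qquad\varphi(x):=x^*(x)-3\eta\|x\|.$$

*Step 1: an almost minimal penalty coefficient for the new constraint.* Choose $r\in(0,\varepsilon)$ such that the inequality in (1.1) holds on $M_1\cap D(0,r)$, and $x^*(z)\le\eta\|z\|$ for all $z\in M\cap D(0,2r)$. If $a\in M_1\cap D(0,r)$ and $z\in M$ satisfy $\|a-z\|\le\|a\|$, then $x^*(z)\le2\eta\|a\|$. Therefore

$$\varphi(a)+\eta\|a\|\le x^*(a-z).\tag{3.2}$$

Since $0\in M$, such points $z$ suffice to compute $d(a,M)$. By (1.1),

$$\varphi(a)+\eta\|a\|\le\mu\|x^*\|\,d(a,M_2),\qquad\forall a\in M_1\cap D(0,r).\tag{3.3}$$

Let $\kappa_0$ be the infimum of the numbers $k>0$ such that $\varphi(a)\le k\,d(a,M_2)$ for all $a\in M_1$ in some neighborhood of $0$. It is finite by (3.3).

If $\kappa_0=0$, then $x^*(a)\le4\eta\|a\|$ for all $a\in M_1$ near $0$. By Lemma 3.1, the conclusion holds with $u^*=x^*$, $v^*=0$ and $x_2=0$.

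Suppose from now on that $\kappa_0>0$. Fix $\kappa>\kappa_0$ so close to $\kappa_0$ that

$$\beta:=\frac\kappa{\mu+\varepsilon}<\frac{\kappa_0}\mu.$$

Take $k\in(\kappa_0,\kappa)$ and decrease $r$ so that $\varphi\le k\,d_{M_2}$ on $M_1\cap D(0,r)$. A convex combination of this inequality and (3.3), with a small positive weight on (3.3), gives $c>0$ such that

$$\kappa\, d(a,M_2)-\varphi(a)\ge c\|a\|,\qquad\forall a\in M_1\cap D(0,r).\tag{3.4}$$

*Step 2: a value function.* For $w\in X$ define

$$W(w):=\inf\big\{\kappa\|a-b-w\|-\varphi(a)\ \big|\ a\in M_1\cap D(0,r),\ b\in M_2\big\}.$$

This function is finite and $\kappa$-Lipschitz, and $W(0)=0$ by (3.4).

Let $\|w\|<\delta$, and let $(a,b)$ be a pair in this infimum with value less than $W(w)+\delta$. Then $\kappa\|a-b\|-\varphi(a)\le(2\kappa+1)\delta$. Using (3.4), we get

$$c\|a\|\le(2\kappa+1)\delta,\qquad\kappa\|a-b\|\le(2\kappa+1)\delta+\|x^*\|\|a\|.$$

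We can thus fix $\delta\in(0,r)$ so small that all such pairs satisfy $\|a\|<r/2$ and $\|b\|<r/2$.

*Step 3: the choice of $v^*$.* Since $0<\mu\beta<\kappa_0$, there is $a\in M_1\cap B(0,\delta)$ with

$$\varphi(a)>\mu\beta\, d(a,M_2)\ge\beta\, d(a,M).$$

Choose $z\in M$ with $\|a-z\|\le\|a\|$ and $\varphi(a)>\beta\|a-z\|$, and put $h:=a-z$. By (3.2),

$$x^*(h)>\beta\|h\|.\tag{3.5}$$

In particular, $0<\|h\|<\delta$. Since $z\in M_2$, the pair $(a,z)$ can be used in the definition of $W(h)$, and we obtain

$$W(0)-W(h)\ge\varphi(a)>\beta\|h\|.$$

Apply (F2) to the segment from $h$ to $0$. It gives $w\in B(0,\delta)$ and $v^*\in X^*$ such that $-v^*\in\widehat\partial W(w)$ and

$$v^*(h)>\beta\|h\|.\tag{3.6}$$

By (3.5) and (3.6), every element of $[v^*,x^*]$ has norm at least $\beta$. Since $\|v^*\|\le\kappa=(\mu+\varepsilon)\beta$, this proves (3.1).

*Step 4: $u^*:=x^*-v^*$ and $v^*$ are almost normal.* Since $-v^*\in\widehat\partial W(w)$, there is $\rho\in(0,r/2)$ with

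$$W(w+y)\ge W(w)-v^*(y)-\eta\rho,\qquad\forall y\in D(0,\rho).\tag{3.7}$$

Choose $a_0\in M_1\cap D(0,r)$ and $b_0\in M_2$ such that

$$\kappa\|a_0-b_0-w\|-\varphi(a_0)<W(w)+\min\{\delta,\eta\rho\}.$$

By Step 2, $a_0$ and $b_0$ belong to $B(0,r/2)$.

Let $x\in M_1\cap D(a_0,\rho)$ and $y:=x-a_0$. Using the pair $(x,b_0)$ in the definition of $W(w+y)$, we get

$$W(w+y)\le W(w)+\eta\rho+\varphi(a_0)-\varphi(x)\le W(w)-x^*(y)+4\eta\rho.$$

Together with (3.7), this gives $u^*(x-a_0)\le5\eta\rho$.

Let now $x\in M_2\cap D(b_0,\rho)$ and $y:=b_0-x$. The pair $(a_0,x)$ gives $W(w+y)\le W(w)+\eta\rho$, so $v^*(x-b_0)\le2\eta\rho$ by (3.7).

Lemma 3.1, applied to each set with $\gamma=5\eta$, provides the required points $x_1,x_2\in B(0,r)$. □

**Remark 3.3** The bound on $u^*$ does not come from a Lipschitz constant. The inequality $\|v^*\|\le\kappa$ alone would only give $\|u^*\|\le\|x^*\|+\kappa$. The gain comes from (3.5) and (3.6): the subgradient is selected so that $v^*$ and $x^*$ are large in one and the same direction $h$. This direction is supplied by a second use of (1.1), at a point where the penalization of the new constraint is almost tight.

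We pass now to limiting normals.

**Corollary 3.4** *Under the assumptions of Theorem 3.2, let $\ell\ge0$.*

*(i) One has*

$$N_\ell(M_1\cap M_2,\bar x)\subset N_{\ell\omega_X(\mu)}(M_1,\bar x)+N_{\ell\mu}(M_2,\bar x).$$

*(ii) Suppose that $X$ is a Hilbert space, and define $\theta\in(0,\pi/2]$ by $\sin\theta=1/\mu$. Then every element of $N_\ell(M_1\cap M_2,\bar x)$ belongs to $N_P(M_1,\bar x)+N_Q(M_2,\bar x)$ for some $P,Q\ge0$ with*

$$P^2+Q^2-2PQ\cos\theta\le\ell^2.\tag{3.8}$$

**Proof.** (i) Let $x_n^*\in\widehat N(M_1\cap M_2,x_n)$ be as in the definition of $N_\ell$. For large $n$, the metric condition holds at $x_n$ with the same constant. Theorem 3.2, with $\varepsilon=1/n$, gives decompositions $x_n^*=u_n^*+v_n^*$. By the right continuity of $\omega_X$,

$$\limsup\|u_n^*\|\le\ell\,\omega_X(\mu),\qquad\limsup\|v_n^*\|\le\ell\mu.$$

It remains to pass to a subsequence along which $(u_n^*)$ and $(v_n^*)$ are $w^*$-convergent.

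(ii) Let $x^*=u^*+v^*$ satisfy (3.1), and define $\theta'\in(0,\pi/2)$ by $\sin\theta'=1/(\mu+\varepsilon)$. We claim that there are $P\ge\|u^*\|$ and $Q\ge\|v^*\|$ with

$$P^2+Q^2-2PQ\cos\theta'\le\|x^*\|^2.$$

If $\langle x^*,u^*\rangle\le0$, then $\|u^*\|^2\le\|v^*\|^2-\|x^*\|^2$, and we take $Q:=\|x^*\|/\sin\theta'$ and $P:=Q\cos\theta'$.

If $\langle x^*,u^*\rangle>0$, we take $P:=\|u^*\|$ and $Q:=\|v^*\|$, and we have to check that $\langle u^*,v^*\rangle\ge-PQ\cos\theta'$. We may assume that $\langle u^*,v^*\rangle<0$. Then the point of least norm of $v^*+\mathbb Ru^*$ lies in $[v^*,x^*]$, and (3.1) becomes

$$Q^2\sin^2\theta'\le Q^2-\langle u^*,v^*\rangle^2/P^2.$$

This proves the claim. Apply it to the decompositions in (i), and pass to a further subsequence along which the bounded sequences $(P_n)$ and $(Q_n)$ converge. □

Notice that (3.8) implies $P\le\ell\mu$, $Q\le\ell\mu$ and $P+Q\le\ell/\sin(\theta/2)$.

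## 4 Consequences in optimization

We can now answer the question from the introduction, for any finite number of constraints.

**Theorem 4.1 (multipliers for successively added constraints)** *Let $X$ be an Asplund space, $f:X\to\mathbb R$ be a function, and $M_1,\dots,M_m\subset X$ be closed sets. Put $C_k:=M_1\cap\dots\cap M_k$, and let $\bar x$ be a local minimum point for $f$ on $C_m$. Suppose that*

*(i) $f$ is $\ell$-Lipschitz around $\bar x$;*

*(ii) for $k=2,\dots,m$, the pair $(C_{k-1},M_k)$ satisfies the metric condition at $\bar x$ with constant $\mu_k\ge1$.*

*Put $\mu_1:=1$. Then there are $u_k^*\in N(M_k,\bar x)$ such that $-(u_1^*+\dots+u_m^*)\in\partial f(\bar x)$ and*

$$\|u_k^*\|\le\ell\mu_k\prod_{j=k+1}^m\omega_X(\mu_j),\qquad k=1,\dots,m.\tag{4.1}$$

*If $X$ is a Hilbert space, the right-hand side equals $\ell\mu_k\mu_{k+1}\cdots\mu_m$. If, in addition, all $\mu_k$ are equal to $1$, the multipliers can be chosen with $\sum_k\|u_k^*\|^2\le\ell^2$.*

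**Proof.** Apply (F1) with $\varepsilon=1/n$ and pass to a $w^*$-convergent subsequence of subgradients. We get $x^*\in N_\ell(C_m,\bar x)$ with $-x^*\in\partial f(\bar x)$. Now use Corollary 3.4 (i) for the pairs $(C_{m-1},M_m),\dots,(C_1,M_2)$, in this order, to obtain (4.1).

In a Hilbert space, $\omega_X(\mu)=\mu$ by Proposition 2.5. For the last assertion, use Corollary 3.4 (ii) at each step, noting that (3.8) reads $P^2+Q^2\le\ell^2$ when $\mu=1$. □

**Proposition 4.2** *The bounds (4.1) are sharp in the following cases, even if $f$ is linear and the sets are half-spaces.*

*(i) For $m=2$, in every Asplund space $X$ and for every $\mu_2=\mu\ge1$, neither $\ell\,\omega_X(\mu)$ nor $\ell\mu$ can be replaced by a smaller number.*

*(ii) In a Hilbert space of dimension at least $m$, for all $\mu_2,\dots,\mu_m\ge1$ and each $k$, there is a problem whose unique multipliers satisfy $\|u_k^*\|=\ell\mu_k\cdots\mu_m$.*

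**Proof.** We may take $\ell=1$.

(i) Let $\nu<\omega_X(\mu)=\omega_{X^*}(\mu)$. Choose $p,q\in X^*$ with $\sigma(q,p)\le\mu$ and $\sigma(p,q)>\nu$. Let $p+\lambda q$ be a point of least norm of $p+\mathbb Rq$. After rescaling $p$ and possibly changing the sign of $q$, we have $\lambda\ge0$ and $\|p+\lambda q\|=1$.

By (2.2), the half-spaces (2.1) satisfy the metric condition with constant $\mu$. The function $f:=-p-\lambda q$ attains its minimum on their intersection at $0$. The only multipliers are $p$ and $\lambda q$, and $\|p\|=\sigma(p,q)>\nu$.

For the other bound, use (2.4) to choose $p,q$ with $\sigma(q,p)=\mu$, and argue in the same way with a point of least norm of $q+\mathbb Rp$.

(ii) Let $e_1,\dots,e_m$ be orthonormal, put $\theta_j:=\arcsin(1/\mu_j)$, and let $a_1:=n_1:=e_1$. For $j\ge2$ define the unit vectors

$$a_j:=-\cos\theta_j\,n_{j-1}+\sin\theta_j\,e_j,\qquad n_j:=\begin{cases}\mu_j(n_{j-1}+\cos\theta_j\,a_j),&j\ne k,\\ \mu_j(\cos\theta_j\,n_{j-1}+a_j),&j=k.\end{cases}$$

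Let $M_j:=\{x\mid\langle a_j,x\rangle\le0\}$. If $x\in C_{j-1}\setminus M_j$, then $x-\mu_j\langle a_j,x\rangle e_j\in C_j$, so the metric conditions hold. The vectors $a_j$ are linearly independent, and $n_m$ is a nonnegative combination of them in which $a_k$ has the coefficient $\mu_k\cdots\mu_m$. Take $f:=-\langle n_m,\cdot\rangle$. □

The joint estimate (3.8) is sharp as well. Take in (2.1) unit vectors with $\langle p,q\rangle=-\cos\theta$. The linear function $f:=-Pp-Qq$ has squared norm $P^2+Q^2-2PQ\cos\theta$, and its only multipliers are $Pp$ and $Qq$.

Let $L\subset S(0,1)$ be a nonempty closed set. Recall from [2] that $\bar x\in A$ is a local directional minimum point for $f$ on $A$ with respect to $L$ if it is a local minimum point on $A\cap(\bar x+\operatorname{cone}L)$. We obtain the following improvement of [2, Theorem 4.6], with no extra assumption on the sets.

**Corollary 4.3** *Let $X$ be an Asplund space and $A\subset X$ be closed. Let $\bar x$ be a local directional minimum point for $f$ on $A$ with respect to $L$. Suppose that $f$ is $\ell$-Lipschitz around $\bar x$, and that $(A,\bar x+\operatorname{cone}L)$ satisfies the metric condition at $\bar x$ with constant $\mu\ge1$. Then there are $u^*\in N(A,\bar x)$ and $v^*\in N(\operatorname{cone}L,0)$ with*

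$$-u^*-v^*\in\partial f(\bar x),\qquad\|u^*\|\le\ell\,\omega_X(\mu),\qquad\|v^*\|\le\ell\mu.$$

**Proof.** The set $\bar x+\operatorname{cone}L$ is closed, so Theorem 4.1 applies with $m=2$. □

For $m=2$, Example 2.1 is a directional problem in which $L$ has two elements. Thus these bounds need not be exact penalty coefficients. They are, however, when the new constraint is convex, whatever the old one is.

**Theorem 4.4 (penalty for a convex new constraint)** *Let $X$ be a normed space and $M_1,M_2\subset X$ be closed sets, with $M_2$ convex. Suppose that (1.1) holds at $\bar x\in M_1\cap M_2$ with $\mu\ge1$. Then*

$$d(x,M_1\cap M_2)\le\omega_X(\mu)\,d(x,M_1)+\mu\, d(x,M_2),\qquad\forall x\in B(\bar x,s/2).\tag{4.2}$$

*Consequently, if $f$ is $\ell$-Lipschitz around $\bar x$ and $\bar x$ is a local minimum point for $f$ on $M_1\cap M_2$, then $\bar x$ is an unconstrained local minimum point for*

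$$f+\ell\,\omega_X(\mu)\,d(\cdot,M_1)+\ell\mu\, d(\cdot,M_2).$$

*For every $X$ and $\mu$, neither coefficient can be lowered in this statement.*

**Proof.** Let $x\in B(\bar x,s/2)$, $b\in M_2$ and $\mu'>\mu$. Take $a\in M_1$ with $\|x-a\|\le\|x-\bar x\|$; such points suffice to compute $d(x,M_1)$. Since $a\in B(\bar x,s)$, there is $z\in M_1\cap M_2$ with $\|a-z\|\le\mu'd$, where $d:=d(a,M_2)$. After a translation, $z=0$. We show that

$$\|x\|\le\omega_X(\mu')\|x-a\|+\mu'\|x-b\|.\tag{4.3}$$

Choose $x^*$ of norm one with $x^*(x)=\|x\|$. If $x^*(a)\le0$, then $\|x\|\le\|x-a\|$ and (4.3) holds. Otherwise $a\ne0$, so $d>0$. By the convexity of $M_2$, there is $y^*$ of norm one with $y^*(a-y)\ge d$ for all $y\in M_2$. Put $v^*:=d^{-1}x^*(a)\,y^*$. Taking $y=0$ and $y=b$, we obtain

$$v^*(a)\ge x^*(a),\qquad v^*(a-b)\ge x^*(a).$$

The first inequality gives

$$d(0,[v^*,x^*])\ge\frac{x^*(a)}{\|a\|}\ge\frac{\|v^*\|}{\mu'}.$$

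Hence $\|v^*\|\le\mu'$ and, by Lemmas 2.3 and 2.4, $\|x^*-v^*\|\le\omega_X(\mu')$. The second inequality shows that the bracket in

$$\|x\|=(x^*-v^*)(x-a)+v^*(x-b)+\big[x^*(a)-v^*(a-b)\big]$$

is nonpositive, and (4.3) follows. Taking the infimum over $a$ and $b$ and letting $\mu'\downarrow\mu$, we get (4.2).

By Clarke's penalization principle [1, Proposition 2.4.3], $\bar x$ is a local minimum point of $f+\ell\, d_{M_1\cap M_2}$, so (4.2) gives the second assertion.

Finally, the examples in Proposition 4.2 (i) make sense in any normed space. By the sum rule of convex analysis, any exact penalty coefficients for these examples dominate the norms of their unique multipliers. □

**Remark 4.5** Taking $x\in M_2$ in (4.2), we see that the reversed pair $(M_2,M_1)$ satisfies the metric condition with constant $\omega_X(\mu)$. The constant in (1.1) is in general not symmetric in the two sets [6, Remark 1]. For two closed convex sets in an inner product space or a Radon plane, however, both orders admit exactly the same constants $\mu\ge1$.

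## 5 Concluding remarks

Under the metric condition, a new constraint has two different worst-case costs. It multiplies the penalty coefficient of the old constraint by $1+\mu$, already in the Euclidean plane. In an Asplund space, it multiplies the bound on the old multiplier only by $\omega_X(\mu)$, a number determined by the two-dimensional subspaces of $X$.

Two questions remain open. For three or more constraints, we have proved that (4.1) is optimal only in Hilbert spaces of dimension at least $m$, and we do not know in which other spaces the factors $\omega_X(\mu_j)$ really accumulate. Also, (3.1) controls $\|v^*+tu^*\|$ only for $t\in[0,1]$, which is enough for the sharp norm estimates. We do not know whether, in a Euclidean space, the multipliers can always be chosen so that the half-spaces they define themselves satisfy (1.1) with the same constant $\mu$.
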